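# How much of the integrality gap do the gap inequalities for the max-cut problem close?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what proportion of the integrality gap of the semidefinite relaxation of max-cut is closed by the gap inequalities. For instances on $n$ vertices whose relaxation is not exact, we show that (i) the proportion is always positive, and its worst-case value is $4^{-n+o(n)}$; (ii) inequalities with gap of order $\sqrt n$ are necessary and sufficient to guarantee a positive proportion; (iii) the proportion can be $2^{-\Omega(n)}$ even for sparse unweighted graphs with integrality gap $\Omega(n)$.

*Keywords:* Max-cut problem, Cutting planes, Semidefinite programming

## 1. Introduction

In the *max-cut* problem, one splits the vertices of an edge-weighted graph into two groups so as to maximize the weight of the edges running between them. The standard upper bound comes from a semidefinite program (SDP) [7], and the standard way to tighten it is to add valid linear inequalities (see the book [4]).

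Many of the classical inequalities are implied by the *gap* inequalities of Laurent and Poljak [17]. Galli, Kaparis and Letchford [5] proved that, unless $\mathcal{NP}=\mathrm{Co}\,\mathcal{NP}$, the gap inequalities follow neither from the simpler *rounded psd* inequalities nor from gap inequalities with polynomially bounded coefficients. Thus the class is complicated. This paper asks what one gets in return.

We use the measure customary in computational work. Call an instance *inexact* if its SDP bound exceeds its optimum, and call the difference its *integrality gap*. A family of inequalities *closes* the proportion $\rho$ if adding it to the SDP lowers the bound by $\rho$ times the integrality gap. For $n\ge 3$, let $\rho_n$ be the infimum of the proportion closed by all gap inequalities, over inexact instances with $n$ vertices and real weights. As far as we know, it has not been asked even whether $\rho_n$ is positive.

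Section 2 gives the background. In Section 3, we prove that $\rho_n\ge\sin^2(\pi/2^n)$, and that the inequalities of any one gap $k\ge2\sqrt n$ already improve every inexact bound. In Section 4, we prove that, for large $n$, no such guarantee holds for the rounded psd inequalities together with all gap inequalities of gap $o(\sqrt n)$ or with subexponential coefficients. We also prove there that $\rho_n=4^{-n+o(n)}$. In Section 5, we construct sparse unweighted graphs with a linear integrality gap, on which all gap inequalities together gain only $2^{-\Omega(n)}$.

Throughout, $\|\cdot\|$ is the Euclidean norm, and $\mathrm d(y)$ is the distance from a number or vector $y$ to the nearest integer point. 'With high probability' means with probability tending to 1.

## 2. Literature review

Let $x_{ij}$ indicate whether the edge $ij$ is cut. For $b\in\mathbb R^n$, put $\sigma(b)=\sum_i b_i$, and define the *gap* of $b$ by
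$$\gamma(b)=\min\{|b^Tz| : z\in\{\pm1\}^n\}.$$
The gap inequalities [17] are
$$\sum_{i<j}b_ib_jx_{ij}\le(\sigma(b)^2-\gamma(b)^2)/4\qquad(b\in\mathbb Z^n).$$
A *gap-$k$* inequality is one with $\gamma(b)=k$.

We work with the symmetric matrix $X$ given by $X_{ii}=1$ and $X_{ij}=1-2x_{ij}$. Cuts correspond to the *cut matrices* $zz^T$ with $z\in\{\pm1\}^n$. The SDP maximizes $w(X)=\frac12\sum_{i<j}w_{ij}(1-X_{ij})$ over the set $\mathcal E_n$ of positive semidefinite (psd) matrices with unit diagonal [16]. Each $X\in\mathcal E_n$ defines a seminorm $\|b\|_X=(b^TXb)^{1/2}\le\|b\|_1$, and the gap inequalities become
$$\|b\|_X\ge\gamma(b).\tag{1}$$
Both sides are homogeneous, and $|\gamma(b)-\gamma(c)|\le\|b-c\|_1$. So if (1) holds for all integer vectors, it holds for all real ones. The *rounded psd* inequalities (see [1,4,5]) state that $\|b\|_X\ge1$ whenever $b\in\mathbb Z^n$ and $\sigma(b)$ is odd.

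By the *instance of* a psd matrix $Q$ we mean the one with weights $w_{ij}=4Q_{ij}$. Its objective is a constant minus $\langle Q,X\rangle$. Instances with $Q=bb^T$ underlie the proof that recognizing exactness of the SDP is $\mathcal{NP}$-hard [3,16]. They are solved by the single inequality (1). Bhardwaj [2] recently extended the hardness result to unweighted graphs, using edge-disjoint even cliques. We use the same device in Section 5.

Little is known about the strength of gap inequalities. They gave good bounds in the experiments of [6]. On the negative side, the worst-case ratio of the SDP is not improved by triangle inequalities [15], or by all valid inequalities on a bounded number of vertices [14,20]. Gap inequalities, however, have unbounded support and coefficients. Two other results are close in spirit to ours. Håstad [10] showed that the distance from a point to a *lattice* is certified, up to a polynomial factor, by one linear functional; our question is an analogue for the cube. Karmarkar et al. [13] showed that a random vector in $[0,1]^n$ typically has gap of order $\sqrt n\,2^{-n}$.

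We rely on two known theorems. The first is SDP duality.

**Theorem 1** (see Poljak & Rendl [19]). *For each instance, with SDP bound $\mathrm{sdp}(w)$, there is a psd matrix $Q$ such that $w(X)=\mathrm{sdp}(w)-\langle Q,X\rangle$ for all $X\in\mathcal E_n$.*

**Theorem 2** (Jiang & Polyanskii [11]; see also [18]). *Given unit vectors $v_1,\dots,v_N$ in a Euclidean space, there is a unit vector $u$ with $|u^Tv_j|\ge\sin(\pi/(2N))$ for all $j$.*

## 3. On guaranteed improvements

We first show that the inequalities of one sufficiently large gap imply a weakened form of all the others. The rounding and reordering steps in the proof are standard in the study of rearranged series [12].

**Lemma 1.** *Let $k\ge2\sqrt n$ be an integer. If $X\in\mathcal E_n$ satisfies all gap-$k$ inequalities, then $\|b\|_X\ge\gamma(b)/(6\sqrt n)$ for all $b\in\mathbb R^n$.*

**Proof.** Assume $\gamma(b)>0$. We construct a walk in $\mathbb Z^n$ that stays near the ray through $b$. Choose $0=\lambda_0<\lambda_1<\cdots$, tending to infinity, so that each segment $[\lambda_jb,\lambda_{j+1}b]$ lies in a unit cube with integer vertices.

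Round the fractional entries of $\lambda_jb$ up or down, independently and without bias. Since $X$ has unit diagonal, the expected squared $X$-seminorm of the error is at most $n/4$. So some rounding $c^j$ has $\|c^j-\lambda_jb\|_X\le\sqrt n/2$. Both $c^j$ and $c^{j+1}$ are vertices of the $j$th cube. Hence $c^{j+1}-c^j$ is a sum of $\ell\le n$ signed coordinate vectors $d_1,\dots,d_\ell$ with distinct supports.

If $\ell>0$, let $\bar d$ be their average. The vectors $d_i-\bar d$ sum to zero. They can therefore be ordered greedily so that each has non-positive $X$-inner product with the sum of its predecessors. Every partial sum then has squared $X$-seminorm at most $\sum_i\|d_i-\bar d\|_X^2\le n$. Walk from $c^j$ to $c^{j+1}$ in this order. The point $c$ reached after $i$ steps satisfies
$$\|c-\lambda b\|_X\le\tfrac32\sqrt n,\qquad\|c-\lambda b\|_1\le n,$$
where $\lambda=\lambda_j+(i/\ell)(\lambda_{j+1}-\lambda_j)$.

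Along the whole walk, $\gamma(c)$ is an integer that starts at 0, changes by at most 1 per step, and is unbounded. So $\gamma(c)=k$ at some point. There we have $\lambda\gamma(b)\le k+n$ and $k\le\|c\|_X\le\lambda\|b\|_X+\frac32\sqrt n$. Thus
$$\frac{\|b\|_X}{\gamma(b)}\ge\frac{k-\frac32\sqrt n}{k+n}\ge\frac1{6\sqrt n}.\qquad\square$$

This brings us to the first main result.

**Theorem 3.** *On every inexact instance with $n$ vertices, the gap inequalities close a proportion of at least $\sin^2(\pi/2^n)\ge4^{1-n}$. For each integer $k\ge2\sqrt n$, the gap-$k$ inequalities alone close at least $\sin^2(\pi/2^n)/(36n)$.*

**Proof.** Write the matrix of Theorem 1 as $Q=B^TB$. The integrality gap is $\Delta=\min_z\|Bz\|^2>0$. Up to sign, there are at most $2^{n-1}$ vectors $Bz/\|Bz\|$. By Theorem 2, there is a unit vector $u$ such that $b=B^Tu$ has $\gamma(b)\ge\sqrt\Delta\,\sin(\pi/2^n)$. Since $Q-bb^T$ is psd,
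$$\mathrm{sdp}(w)-w(X)=\langle Q,X\rangle\ge\|b\|_X^2\qquad(X\in\mathcal E_n).$$
Now apply (1) for the first claim and Lemma 1 for the second. □

## 4. On the worst case

We now show that both the order $\sqrt n$ and the base 4 in Theorem 3 are best possible. For this we need ways to certify that a matrix satisfies (1). The first deals with short vectors.

**Lemma 2.** *Suppose that every principal submatrix of $X\in\mathcal E_n$ of order at most $N$ is a convex combination of cut matrices. Then $\|c\|_X\ge\gamma(c)$ whenever $\|c\|^2\le N\gamma(c)^2$.*

**Proof.** We may assume $\gamma(c)=1$. Write $c=c'+c''$, where $c'$ keeps the entries of absolute value at least 1. There are at most $N$ of these. Flipping a sign $z_i$ with $|c_i|<1$ changes $c^Tz$ by less than 2, so it cannot change the sign of $c^Tz$. It follows that $\gamma(c')\ge1+\|c''\|_1$. Hence
$$\|c\|_X\ge\|c'\|_X-\|c''\|_X\ge\gamma(c')-\|c''\|_1\ge1.\qquad\square$$

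For long vectors we use characteristic functions, as in Littlewood–Offord theory [9,21]. Let
$$\varphi_c(t)=\prod_i\cos(2\pi tc_i),$$
which is the mean of $\cos(2\pi t\,c^Tz)$ over $z\in\{\pm1\}^n$. Since $|\cos\pi y|\le e^{-\mathrm d(y)^2}$, we have
$$|\varphi_c(t)|\le\exp(-\mathrm d(2tc)^2).\tag{2}$$

**Lemma 3.** *Let $P$ be the orthogonal projector onto a subspace $K\subseteq\mathbb R^n$, with $P_{ii}\le10^{-7}$ for all $i$, and let $0\le\varepsilon\le1/2$. Then some $X\in\mathcal E_n$ has the following properties.*

*(a) $\|b\|_X=\varepsilon\|b\|$ for all $b\in K$.*

*(b) $\|c\|_X^2\ge\frac14\|c-Pc\|^2+\varepsilon^2\|Pc\|^2$ for all $c\in\mathbb R^n$.*

*(c) If $\gamma(c)=1>\|c\|_X$, then $b=Pc$ satisfies $\|b\|_\infty>1/4$ and*
$$\int_{1/(4\|b\|_\infty)}^1|\varphi_c(t)|\,dt\ge\frac1{40\|b\|}.\tag{3}$$

**Proof.** Put $p=10^{-7}$ and $\bar P=I-P$. Each row of the matrix with entries $(\bar P_{ij})^2$ is within $\ell_1$-distance $3p$ of the corresponding row of $I$. So the system $\sum_j(\bar P_{ij})^2D_{jj}=1$ $(i=1,\dots,n)$ is solved by a diagonal matrix $D$ with diagonal entries in $[\frac12,\frac32]$. Let
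$$X=(1-\varepsilon^2)\bar PD\bar P+\varepsilon^2I.$$
Then $X\in\mathcal E_n$, and (a) and (b) hold.

Expanding $\bar PD\bar P$ shows that $|X_{ij}|\le5p$ for $i\ne j$. On any $N\le1300$ indices, therefore, $2^{-N}(1+\sum_{i<j}X_{ij}z_iz_j)$ is a probability distribution with second moments $X_{ij}$. Thus Lemma 2 applies with $N=1300$.

Suppose that $\gamma(c)=1>\|c\|_X$, and put $\beta=\|b\|$. We have $\|c\|^2>1300$ and, by (b), $\|c-b\|<2$. Hence $\beta>36$ and $\|c\|\le2\beta$. Also $\|b\|_\infty\le\sqrt p\,\beta\le\beta/36$, so $\|c\|_\infty\le\beta/12$.

The function $\psi(t)=1-t+\sin(2\pi t)/(2\pi)$ decreases from 1 to 0 on $[0,1]$. Direct integration gives Selberg's minorant (see [23]):
$$2\int_0^1\psi(t)\cos(2\pi ty)\,dt=\frac{\sin^2\pi y}{\pi^2y^2(1-y^2)}.$$
This is non-positive for $|y|\ge1$. Averaging over $y=c^Tz$ gives $\int_0^1\psi\varphi_c\le0$. We split this integral into three ranges.

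On $[0,3/\beta]$, every factor of $\varphi_c$ is non-negative. For $t\le1/(20\beta)$ we have $\psi(t)\ge0.9$ and $\varphi_c(t)\ge1-2\pi^2t^2\|c\|^2\ge0.8$. So this range contributes at least $1/(30\beta)$.

For $3/\beta\le t\le1/(4\|b\|_\infty)$ we have $\mathrm d(2tb)=2t\beta$, and so $\mathrm d(2tc)\ge2t\beta-4t\ge t\beta$. By (2), this range contributes at most $\beta^{-1}\int_3^\infty e^{-s^2}ds<1/(120\beta)$ in absolute value.

The remaining range must therefore be non-empty and contribute at most $-1/(40\beta)$. This proves (c). □

We first apply Lemma 3 to the line spanned by the following vector.

**Lemma 4.** *Let $\alpha=10^{-5}$. For all large $n$, there are $M\ge4^n$ and $a\in\mathbb Z^n\cap[M,2M)^n$ such that $\sigma(a)$ is even, $\gamma(a)>2n$, and $\mathrm d(\theta a)\ge\alpha\sqrt n$ for all real $\theta$ with $\mathrm d(\theta)\ge1/(4M)$.*

**Proof.** Take a prime $M\in[4^n,2\cdot4^n]$. For $i\le n/2$, draw $a_i$ independently and uniformly from $\{M,\dots,2M-1\}$. Set the other entries to $M$. Then $\sigma(a)$ is even with probability at least $1/3$, and $\gamma(a)\le2n$ with probability at most $2^n(4n+1)/M=o(1)$.

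Call an integer $j$ *bad* if $M\nmid j$ and at least $n/4$ indices $i\le n/2$ have $\mathrm d(ja_i/M)\le7\alpha$. For $M\nmid j$, these residues $ja_i$ are independent and uniform modulo $M$. So a bad $j$ exists with probability at most $M2^n(15\alpha)^{n/4}=o(1)$. Fix $a$ with $\sigma(a)$ even, $\gamma(a)>2n$ and no bad $j$.

Suppose that $\mathrm d(\theta a)<\alpha\sqrt n$. The entries equal to $M$ force $|\theta-j/M|<2\alpha/M$ for some integer $j$. At most $n/9$ indices have $\mathrm d(\theta a_i)>3\alpha$, and all the others have $\mathrm d(ja_i/M)\le7\alpha$. As $j$ is not bad, $M$ divides $j$. Hence $\mathrm d(\theta)<1/(4M)$. □

**Theorem 4.** *There is a constant $\alpha'>0$ such that, for all large $n$, some inexact instance with $n$ vertices and positive integer weights has the following property. One gap inequality closes its whole integrality gap, but these three families together close none of it:*

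- *the rounded psd inequalities;*
- *the gap inequalities with $\gamma(b)\le\alpha'\sqrt n$;*
- *the gap inequalities with $\|b\|_1\le2^{\alpha'n}$.*

**Proof.** Take the instance of $aa^T$, with $a$ as in Lemma 4. The projector onto $K=\mathbb Ra$ has diagonal entries at most $4/n$. Let $X$ be given by Lemma 3 with $\varepsilon=0$. Since $\|a\|_X=0$, the matrix $X$ is optimal for the SDP. The integrality gap is $\gamma(a)^2>0$, and the gap inequality of $a$ closes it. We show that $X$ satisfies the three families, with $\alpha'=\alpha^2/2$.

Suppose that $\gamma(c)=1>\|c\|_X$. We may assume that $Pc=\lambda a$ with $\lambda>0$. If $\lambda>1/4$, then $\|c\|\ge M/4$. Otherwise, each $t$ in the range of (3) has $1/(4M)\le2t\lambda\le1/2$. Since $\|c-Pc\|<2$, Lemma 4 gives $\mathrm d(2tc)\ge\alpha\sqrt n-4$. Then (2) and (3) give $40\|c\|\ge\exp((\alpha\sqrt n-4)^2)$. In both cases $\|c\|>e^{\alpha'n}$ for large $n$. An integer vector violating (1) has gap at least 1, so by scaling it obeys the same bound. This settles the third family.

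For the other two, we need only consider $c\in\mathbb Z^n$ with $\|c\|_X<\alpha\sqrt n/2$. Write $Pc=\theta a$. By Lemma 3(b), $\|c-\theta a\|<\alpha\sqrt n$, so $|\theta-j|<1/(4M)$ for some integer $j$. The vector $c'=c-ja$ then has $\|c'\|_1\le\alpha n+n/2\le n$. It belongs to the third family, so
$$\|c\|_X=\|c'\|_X\ge\gamma(c').$$
If $\sigma(c)$ is odd, then so is $\sigma(c')$, and $\|c\|_X\ge1$. If $\gamma(c)\le\alpha'\sqrt n$, then $j=0$, since otherwise $\gamma(c)\ge\gamma(a)-n>n$. In that case $c=c'$, and (1) holds. □

In particular, the two non-implications from [5] quoted in the introduction hold without any complexity assumption. Theorems 3 and 4 also give the following.

**Corollary 1.** *The least $k$ such that the gap inequalities of gap at most $k$ improve the SDP bound of every inexact instance on $n$ vertices is $\Theta(\sqrt n)$.*

To bound $\rho_n$ from above, we let $K$ be a plane. We must then control the integral in (3) along all directions of the plane at once. For a positive integer $L$ and $\eta\ge0$, define the 1-periodic function
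$$f(y)=\prod_{j=0}^{L-1}\min\{1,\ |\cos(2^j\pi y)|+\eta\}.$$
Given $g_1,\dots,g_m\in\mathbb R^2$, put $F_g(\xi)=\prod_{\ell=1}^m f(g_\ell^T\xi)$ for $\xi\in\mathbb R^2$.

**Lemma 5.** *For each $\delta\in(0,1/8)$ there are $L$, $\eta\in(0,1)$ and $\kappa>0$ with the following property. Put $s_0=2^{-L-1}$ and $R_m=2^{(1-2\delta)Lm}$, and draw $g_1,\dots,g_m$ independently and uniformly from $[0,1]^2$. Then, with high probability as $m\to\infty$, every unit vector $u\in\mathbb R^2$ satisfies*
$$A(u):=\int_{s_0}^{R_m}F_g(su)\,ds\le e^{-\kappa m}.$$

**Proof.** Constants may depend on $\delta$, but not on $m$ or $u$. Choose $L$ with $1+L<2^{\delta L}$. For $\eta=0$,
$$f(y)=\frac{|\sin(2^L\pi y)|}{2^L|\sin\pi y|}\le\min\Big\{1,\frac{2^{-L-1}}{\mathrm d(y)}\Big\},$$
so the mean $\bar f$ of $f$ over a period is at most $(1+L)2^{-L}$. Hence, for all small $\eta>0$,
$$\bar f<2^{-(1-\delta)L}.\tag{4}$$

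We first bound $F_g$ pointwise on the annulus $s_0\le\|\xi\|\le R_m$. For fixed $\xi$, the variable $g_\ell^T\xi$ has density at most $\sqrt2/\|\xi\|$ on an interval of length at most $\sqrt2\|\xi\|$. So $\mathrm d(g_\ell^T\xi)\le2\zeta$ with probability at most $C\zeta$, where $C$ depends only on $L$.

Take a $(\zeta/2)$-net of the annulus with $O(4^{Lm}\zeta^{-2})$ points. The probability that, at some net point, this event occurs for at least half of the indices $\ell$ is
$$O\big(4^{Lm}\zeta^{-2}\,2^m(C\zeta)^{m/2}\big).$$
This is $o(1)$ for a small enough constant $\zeta>0$. So, with high probability, every $\xi$ in the annulus has $\mathrm d(g_\ell^T\xi)\ge\zeta$ for at least half of the indices. Now fix $\eta>0$ satisfying (4) and $\cos(\pi\zeta)+\eta<1$. For a constant $\omega<1$, we obtain
$$F_g(\xi)\le\omega^m\qquad(s_0\le\|\xi\|\le R_m).\tag{5}$$

Next we bound a power of $A(u)$. Let $q=\lceil5/\delta\rceil$. Call $(s_1,\dots,s_q)$ *free* if $|\sum_ik_is_i|\ge T$ for every non-zero $k\in\mathbb Z^q$ with $\|k\|_\infty\le T$. If the constant $T$ is large enough, then every free tuple and unit vector $u$ satisfy
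$$\mathbb E\prod_{i=1}^qf(s_i\,g_1^Tu)\le2^{-(1-\delta)Lq}.\tag{6}$$
To see this, approximate $f$ uniformly by a trigonometric polynomial with mean $\bar f$, take $T$ above its degree, and expand the product. The constant term is $\bar f^{\,q}$. Each of the finitely many other terms is a fixed multiple of $\mathbb E\exp(2\pi\mathrm i\,s\,g_1^Tu)$ with $|s|\ge T$, and this expectation has modulus at most $1/T$. As (4) is strict, (6) follows.

Let $W(u)$ be the integral of $\prod_iF_g(s_iu)$ over the free tuples in $[s_0,R_m]^q$. By (6) and independence,
$$\mathbb E\,W(u)\le R_m^q\,2^{-(1-\delta)Lqm}\le2^{-5Lm}.$$
By Markov's inequality, with high probability $W(u)\le2^{-Lm}$ at all $O(2^{3Lm})$ points of a $2^{-3Lm}$-net of the unit circle.

A tuple that is not free satisfies $|\sum_i k_is_i|<T$ for one of boundedly many $k$. Pick $i$ with $k_i\ne0$. Once the other coordinates are fixed, $s_i$ is confined to an interval of length at most $2T$. Applying (5) to this coordinate gives
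$$A(u)^q\le W(u)+C'\omega^mA(u)^{q-1}$$
for a constant $C'$. Thus $A(u)\le\max\{(2W(u))^{1/q},\,2C'\omega^m\}$, which is exponentially small on the net.

Finally, $F_g$ has Lipschitz constant $O(m)$. Moving $u$ to the nearest net point therefore changes $A(u)$ by $O(mR_m^22^{-3Lm})$, which is also exponentially small. □

We can now determine the exponential order of $\rho_n$. Recall that the gap inequalities solve the instance of $Q$ when $Q$ has rank one. The worst-case exponent already occurs for rank two.

**Theorem 5.** *We have $\rho_n=4^{-n+o(n)}$. This remains true if one considers only instances of psd matrices with rank two and non-negative entries.*

**Proof.** The lower bound is Theorem 3. For the upper bound, fix $\delta\in(0,1/8)$ and take $L,\eta,\kappa$ from Lemma 5. Let $m$ be the largest integer with $(m+r)L\le n$, where $r=\lceil\sqrt m\rceil$. Then $Lm=n-O(\sqrt n)$. Put $H=2^{3Lr/4}$, and note that $H\le R_r$.

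Draw $h_1,\dots,h_r,g_1,\dots,g_m$ independently and uniformly from $[0,1]^2$. Let $B$ be the $2\times n$ matrix with *long* columns $2^jHh_\ell$ and *short* columns $2^jg_\ell$, for $0\le j<L$, padded with zero columns. We use the instance of $Q=B^TB$. With high probability, the following three statements hold.

- The conclusion of Lemma 5 holds for $F_g$, and for $F_h$ with $r$ in place of $m$.
- $\|B^Tu\|\ge H\sqrt r/4$ for all unit vectors $u$. This follows from the law of large numbers, since the least eigenvalue of $\mathbb E\,h_1h_1^T$ is $1/12$.
- $\|Bz\|\ge1$ for all $z\in\{\pm1\}^n$. Indeed, the long columns contribute $H\sum_\ell y_\ell h_\ell$ with odd integers $y_\ell$, and this vector has density at most $H^{-2}$. The probability that some choice of signs gives it norm at most $m^2$ is at most $2^{Lr}\pi m^4/H^2=o(1)$. The short columns contribute only $O(m)$.

Fix such a $B$, and let $K$ be its row space. The columns have norm at most $2^LH$, so the projector $P=B^T(BB^T)^{-1}B$ has diagonal entries $O(1/r)$. Thus Lemma 3 applies for large $n$. Taking $\varepsilon=0$ shows that the minimum of $\langle Q,X\rangle$ over $\mathcal E_n$ is 0. So the integrality gap is $\min_z\|Bz\|^2\ge1$.

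Now let $X$ be given by Lemma 3 with $\varepsilon=1/R_m$. We claim that $X$ satisfies every gap inequality. If not, there is a vector $c$ with $\gamma(c)=1>\|c\|_X$. Write $b=Pc=\lambda B^Tu$, with $\lambda>0$ and $\|u\|=1$. By Lemma 3(b) and the form of $B$,
$$\|c-b\|<2,\qquad2\lambda\le\|b\|<R_m,\qquad\|b\|_\infty\le2^LH\lambda,\qquad\|b\|=O(H\lambda\sqrt r).$$
So, for $t$ in the range of (3), the number $s=2\lambda t$ lies in $[s_0/H,R_m]$.

All but at most $16\pi^2/\eta^2$ indices have $2\pi|c_i-b_i|\le\eta$. For these indices and $0\le t\le1$,
$$|\cos(2\pi tc_i)|\le\min\{1,\ |\cos(2\pi tb_i)|+\eta\}.$$
For the other indices, this holds with an extra factor $1/\eta$ on the right. Hence $|\varphi_c(t)|\le C\,F_h(Hsu)F_g(su)$ for a constant $C$. Since $F_h,F_g\le1$, inequality (3) gives
$$\frac1{40\|b\|}\le\frac C{2\lambda}\left(\int_{s_0/H}^{s_0}F_h(Hsu)\,ds+\int_{s_0}^{R_m}F_g(su)\,ds\right)\le\frac C{2\lambda}\left(\frac{e^{-\kappa r}}H+e^{-\kappa m}\right).$$
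It follows that $1\le O(\sqrt r)\,(e^{-\kappa r}+He^{-\kappa m})$. As $H=2^{O(\sqrt m)}$, this is false for large $n$, and the claim is proved.

By Lemma 3(a), the proportion closed is therefore at most
$$\langle Q,X\rangle=\varepsilon^2\operatorname{tr}Q=O(H^2r/R_m^2)=4^{-(1-2\delta)n+O(\sqrt n)}.$$
Since $\delta$ can be arbitrarily small, the theorem follows. □

## 5. On unweighted graphs

The instances above have weights of high precision. We now show that exponentially small improvements do not depend on this. We start from a formula of a kind familiar from lower bounds for SDP hierarchies [8,22]. Truth values are written as $\pm1$.

**Lemma 6.** *There is a constant $\mu\in(0,1)$ such that, for all large $N$, some CNF formula with $N$ variables and $m=640N$ clauses, each on seven distinct variables, has the following properties.*

*(a) Every assignment falsifies at least $N$ clauses.*

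*(b) For each set $S$ of at most $\mu m$ clauses, there is a random assignment $y$ that always satisfies $S$ and has $\mathbb Ey_i=\mathbb Ey_iy_j=0$ for all $i\ne j$.*

**Proof.** Draw $10N$ independent parity equations, each on a random set of seven variables and with a random right-hand side. Write each as 64 clauses. By Hoeffding's inequality, the probability that some assignment violates fewer than a quarter of the equations is at most $2^Ne^{-5N/4}=o(1)$. This gives (a).

For $t\le N/5$, the probability that some $t$ equations involve at most $5t$ variables is at most
$$\binom{10N}t\binom N{5t}\Big(\frac{5t}N\Big)^{7t}\le\Big(\frac{Ct}N\Big)^t,$$
where $C$ is an absolute constant. For small $\mu$, the sum over $1\le t\le\mu m$ is $o(1)$. So we may assume that, among any $t\le\mu m$ equations, more than $3t$ variables occur exactly once. Any system of at most $\mu m$ equations is then solvable, and implies no equation on one or two variables. A uniformly random solution of the equations underlying $S$ gives (b). □

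The next lemma takes the place of the Fourier estimates of Section 4.

**Lemma 7.** *Let $p\in\mathbb R^m$ and $U\subseteq\{1,\dots,m\}$, and let $h$ and $T$ be positive integers. There is an integer vector $s$, supported in $U$, such that $\|s\|_\infty<2^T$, all but at most $2^{-T}m+h$ indices $v\in U$ have $s_v\ge1$, and*
$$|p^Ts|\le2^Tmh\,\|p\|_\infty/(2^h-1).$$

**Proof.** Take any $h$ entries of $p$. Two of their $2^h$ subset sums differ by at most $\tau=h\|p\|_\infty/(2^h-1)$. This gives a non-zero $\{0,\pm1\}$-vector, supported on those indices, whose inner product with $p$ is at most $\tau$ in absolute value. After a change of sign, at least half of its non-zero entries are $+1$.

Given a set $U_j$, choose such vectors with disjoint supports in $U_j$ until fewer than $h$ indices are uncovered. Let $s^j$ be their sum, and let $U_{j+1}=\{v\in U_j:s^j_v\ne1\}$. Then $|p^Ts^j|\le m\tau$ and $|U_{j+1}|\le(|U_j|+h)/2$.

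Start from $U_0=U$, and put $s=\sum_{j=0}^{T-1}2^js^j$. We have $|U_T|\le2^{-T}m+h$. Each $v\in U_j\setminus U_{j+1}$ has $s_v\ge2^j-(2^j-1)=1$. The bounds on $\|s\|_\infty$ and $|p^Ts|$ follow by summing over $j$. □

We now encode the formula of Lemma 6. Fix a constant $J=2^T\ge4/\mu$, and put $D=8J$. Our index set consists of a root 0, the variables $1,\dots,N$, and a separate *group* $\Gamma_v$ of $D$ indices for each clause $v$. Let $\ell_v(y)$ be the sum of the seven literals of clause $v$. It equals $-7$ if the clause is false, and lies in $[-5,7]$ otherwise. Define $Y_v(y)$ and an integer vector $a_v$ by
$$Y_v(y)=J\ell_v(y)-J-2,\qquad a_v^Tz=\sum_{i\in\Gamma_v}z_i-J\ell_v(z_1,\dots,z_N)+(J+2)z_0.$$
If $z$ is a sign vector with $z_0=1$ that falsifies clause $v$, then $a_v^Tz\ge2$.

For a vector $c$, let $\bar c_v$ be its mean on $\Gamma_v$, and put
$$\Lambda_c(y)=c_0+\sum_{i=1}^Nc_iy_i+\sum_v\bar c_vY_v(y).$$
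With $y$ uniform on $\{\pm1\}^N$, define a psd matrix $X^0$ by
$$c^TX^0c=\mathbb E\,\Lambda_c(y)^2+\nu\sum_v\sum_{i\in\Gamma_v}(c_i-\bar c_v)^2,\qquad\nu=\frac{D^2-\mathbb E\,Y_v(y)^2}{D(D-1)}.\tag{7}$$
Here $\mathbb E\,Y_v(y)^2=7J^2+(J+2)^2<D^2$, so $\nu$ is a positive constant. Substitution shows that $a_v^TX^0a_v=0$ for all $v$.

**Lemma 8.** *For large $N$, the matrix $X^0$ has unit diagonal, and there is an $\varepsilon=2^{-\Omega(N)}$ such that $X=(1-2\varepsilon)X^0+2\varepsilon I$ satisfies all gap inequalities.*

**Proof.** Call $s\in\mathbb Z^m$ *admissible* if $\|s\|_\infty<J$ and the set $S=\{v:s_v\le0\}$ has at most $\mu m$ elements. Given such an $s$, draw $y$ as in Lemma 6(b). Each clause $v$ is then true or has $s_v\ge1$. In both cases $Y_v(y)+2s_v$ is an even integer in $[-D,D]$.

Set $z_0=1$ and $z_i=y_i$ for $1\le i\le N$. Fill the groups independently, choosing the signs in $\Gamma_v$ uniformly subject to their sum being $Y_v(y)+2s_v$. If $c$ is constant on every group with $s_v\ne0$, then
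$$\mathbb E\Big(c^Tz-2\sum_vs_v\bar c_v\Big)^2=c^TX^0c.\tag{8}$$
Indeed, given $y$, the expression in brackets has mean $\Lambda_c(y)$ and variance
$$\sum_v\frac{D^2-Y_v(y)^2}{D(D-1)}\sum_{i\in\Gamma_v}(c_i-\bar c_v)^2,$$
and quadratic polynomials in $y$ have the same expectations as under the uniform distribution.

Given at most four indices, take $s_v=0$ on the groups that meet them and $s_v=1$ elsewhere. Then (8) shows that the corresponding principal submatrix of $X^0$ is a convex combination of cut matrices. In particular, $X^0$ has unit diagonal.

Put $h=\lfloor\mu m/4\rfloor$ and $\varepsilon=2Jmh/(2^h-1)$, and let $\gamma(c)=1$. We must show that $\|c\|_X\ge1$. Since $I$ is an average of cut matrices, Lemma 2 settles the case $\|c\|\le2$. For $\|c\|>2$, it suffices to prove that
$$\|c\|_{X^0}\ge1-\varepsilon\|c\|,\tag{9}$$
because then
$$\|c\|_X^2\ge(1-2\varepsilon)(1-2\varepsilon\|c\|)+2\varepsilon\|c\|^2\ge1+2\varepsilon(\|c\|^2-\|c\|-1)\ge1.$$

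To prove (9), we may assume that $\|c\|_{X^0}<1$. Let $U$ be the set of clauses $v$ such that any two entries of $c$ on $\Gamma_v$ differ by less than 1. By (7), at most $2/\nu$ clauses lie outside $U$. Obtain $c'$ from $c$ by replacing the entries on $\Gamma_v$ with $\bar c_v$, for each $v\in U$. Then $\|c'\|_{X^0}\le\|c\|_{X^0}$.

Swapping two entries of a sign vector $z$ within such a group changes $c^Tz$ by less than 2, so it preserves the sign of $c^Tz$. Averaging over all permutations within these groups gives $|c'^Tz|\ge1$. Hence $\gamma(c')\ge1$.

Apply Lemma 7 to $U$ and $p=(\bar c_v)$. The resulting $s$ has at most $\mu m/2+2/\nu$ non-positive entries, so it is admissible for large $N$. As $s$ is supported in $U$, equation (8) applies to $c'$. Therefore
$$1\le\big(\mathbb E(c'^Tz)^2\big)^{1/2}\le\|c'\|_{X^0}+2|p^Ts|\le\|c\|_{X^0}+\varepsilon\|c\|,$$
which is (9). □

It remains to turn the vectors $a_v$ into a graph.

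**Theorem 6.** *For all large $n$, there is a simple unweighted graph with $n$ vertices, $O(n)$ edges and integrality gap $\Omega(n)$, for which adding all gap inequalities lowers the SDP bound by a positive amount that is at most $2^{-\Omega(n)}$.*

**Proof.** Start with one vertex for each index of $X^0$. For each clause $v$, add a clique on $\|a_v\|_1=16J+2$ new vertices. Attach each clique vertex to one index, so that index $i$ receives $|(a_v)_i|$ of them. Use a single edge if $(a_v)_i<0$, and a path of length two through a further new vertex if $(a_v)_i>0$. The graph has $\Theta(N)$ vertices and edges. Choose $N=\Theta(n)$, and add isolated vertices to reach exactly $n$.

A clique $C$ whose vertices have Gram vectors $u_i$ contributes $(|C|^2-\|\sum_{i\in C}u_i\|^2)/4$ to the SDP objective. So the SDP bound is at most $W=m(8J+1)^2+e$, where $e$ is the number of attaching edges.

Extend $X^0$ and $X$ to the whole graph as follows. Give each new vertex plus or minus the Gram vector of its index, with signs alternating along attaching edges. Let the padding vertices copy the root. Extension preserves the gap inequalities: merging the entries of a vector according to these signs keeps its seminorm and cannot decrease its gap.

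The extension of $X^0$ has value $W-\frac14\sum_va_v^TX^0a_v=W$, so the SDP bound equals $W$. By Lemma 8, the extension of $X$ satisfies all gap inequalities, and its value is
$$W-\frac\varepsilon2\sum_v\|a_v\|^2\ge W-2^{-\Omega(n)}.$$

Finally, consider any cut, with $z_0=1$, and a clause $v$ that it falsifies. Either an attaching edge of this clause is uncut, or the signs on its clique sum to $a_v^Tz\ge2$. Either way the clause loses at least 1 relative to $W$. By Lemma 6(a), the integrality gap is at least $N$. The improvement is positive by Theorem 3. □

Theorems 4–6 are asymptotic and involve large constants, so they do not conflict with the good practical results in [6].

Two questions remain. First, we have not determined the $o(n)$ term in Theorem 5: is $4^n\rho_n$ bounded by a polynomial in $n$? Second, (1) is the one-row case of the valid inequality $\langle C^TC,X\rangle\ge\min_z\|Cz\|^2$. What proportion is guaranteed when $C$ may have any fixed number of rows?
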